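\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\hull}{Hull}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Minimax Noise and Sharp Privacy Guarantees\\ with Invariant Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-differential privacy (Semi-DP) describes the release of noisy outputs together with exact statistics. Cho and Awan showed that the convex hull of the sensitivity space gives the best Semi-DP mechanism within the $K$-norm family. We compare this mechanism with \emph{all} Semi-DP mechanisms. For large contingency tables with large invariant margins, adjacency radius $a$ and privacy parameter $\epsilon$, the minimax mean squared error per cell is asymptotic to $1/(2\sinh^2(\epsilon/4a))$, and the error of the $K$-norm mechanism is asymptotic to $8a^2/\epsilon^2$. The $K$-norm mechanism is therefore asymptotically minimax, with constant one, precisely when $\epsilon/a\to0$. We also sharpen the privacy analysis for the one-way margins of $p$ features with $q$ levels. The semi-adjacent parameter, previously bounded by $p+1$, equals $2$. A guarantee at radius $a$ extends to all conforming databases at an extra cost of order $\min\{p,1+\log q/\log a\}$, and this order is sharp.
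\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork} limits what a published output can reveal about one person. Statistical agencies that use it are often required to publish some counts exactly, as the US Census Bureau did with the state populations in 2020 \citep{abowd}. Such counts are called invariants. They rule out every database that disagrees with them, so the usual comparison of databases differing in one record no longer describes the protection.

The Semi-DP framework of \citet{cho} requires indistinguishability between databases that agree with the invariant and differ in at most $a$ records. Its central design result is that the convex hull of the sensitivity space gives the optimal $K$-norm mechanism, even when the invariant makes that space rank-deficient. For the one-way margins of $p$ features, the radius needed to protect an individual is shown to be at most $p+1$.

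These results leave two questions. The optimality theorem compares $K$-norm mechanisms only with each other. A curator could also use discrete noise, noise of another shape, or a mechanism that is not additive. How much could be gained? And what is the correct radius, and what does a guarantee at one radius say about the other conforming pairs? We answer the first question asymptotically for large tables, with the exact constant. We answer the second for one-way margins of tables of every size.

\subsection{Related Literature}

\citet{hardt} introduced the $K$-norm mechanism, and \citet{awan} identified the best norm for a full-rank sensitivity space. Hardt and Talwar also compared their mechanisms with arbitrary ones, for real-valued histograms or for sufficiently small $\epsilon$. For a nearly isotropic body their gap depends on the isotropic constant, so it is an unspecified constant by \citet{klartag}. For general linear queries, \citet{bhaskara} obtained a factor $O(\log^2d)$ in mean squared error. These volume arguments do not give the leading constant.

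Exact optima are known for simpler sensitivity spaces. Geometric noise is optimal for one count \citep{ghosh}. Staircase and Laplace noise have optimality properties when every shift in a norm ball must be masked \citep{geng,koufogiannis,melbourne}. With invariant margins the shifts form a finite set, and no cell can change on its own, so these results do not apply.

Adjacency under published margins goes back to \citet{kifer}. Mechanisms that respect linear invariants were constructed by \citet{gao} and, more recently, by \citet{lafferty}. That swaps connect all tables with given one-way margins is classical \citep{dobra}. A privacy guarantee also needs a bound on the number of swaps.

Our proofs borrow from two other areas. The minimax bound uses the principle that conditioning on a few random coordinates removes most dependence \citep{montanari,raghavendra}. The bound on the number of swaps uses the recursion behind superconcentrators \citep{pippenger}, which also drives oblivious compaction \citep{asharov}. Oblivious sorting with few distinct keys \citep{lin} is a close relative of that problem.

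\subsection{Our Contributions}

\begin{itemize}
\item {\bf Optimality among All Mechanisms:} Our main result, Theorem~\ref{thm:main}, gives the asymptotic minimax risk over all Semi-DP mechanisms and the asymptotic risk of the optimal $K$-norm mechanism. Their ratio is $(1+o(1))(\sinh(x)/x)^2$, where $x=\epsilon/(4a)$. The data are integers, and both $a$ and $\epsilon$ may grow with the table.

\item {\bf Sharp Guarantees for One-Way Margins:} Theorem~\ref{thm:path} replaces the bound $p+1$ by the exact value $2$. It also determines, up to a universal constant, how many steps of radius $a$ are needed to join two conforming databases. For a bounded number of levels, the answer does not depend on $p$.

\item {\bf Application to Contingency Tables:} We verify the hypotheses of Theorem~\ref{thm:main} for one-way margins at every radius, and for general families of marginal tables.
\end{itemize}

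\subsection{Paper Organization}

Section~\ref{sec:prelim} recalls Semi-DP and the $K$-norm mechanism. Section~\ref{sec:semi} treats the privacy guarantee under one-way margins. Section~\ref{sec:design} states the minimax theorem, and Section~\ref{sec:tables} applies it to contingency tables. Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries on Semi Differential Privacy}\label{sec:prelim}

\subsection{Adjacency and Invariants}

A database $X=(X_1,\dots,X_n)\in\D$ is a list of records, each lying in one of $d$ cells. Its table of counts is $\phi(X)\in\Z^d$. The invariant is $t=L\phi(X)$, where the row space of the matrix $L$ contains the all-ones vector, so that $t$ determines $n$. Let $\D_t$ be the set of databases with invariant $t$. We write $d_H$ for Hamming distance and $A_a$ for the adjacency relation $d_H\le a$, where $a$ is a positive integer.

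The tradeoff function $T(P,Q)(\alpha)$ is the least type II error in testing $P$ against $Q$ with type I error at most $1-\alpha$.

\begin{definition}[Semi-DP: \citealp{cho}]
For a symmetric tradeoff function $f$, a mechanism $M$ is $(\D_t,A_a,f)$-DP if $T(M(X),M(Y))\ge f$ for all $X,Y\in\D_t$ with $d_H(X,Y)\le a$. The pure case $f=f_{\epsilon,0}$ means that $\PP(M(X)\in B)\le e^\epsilon\,\PP(M(Y)\in B)$ for all such pairs and all events $B$.
\end{definition}

\begin{definition}[Semi-adjacent parameter: \citealp{cho}]\label{def:at}
Let $\D_t^i=\{X_i:X\in\D_t\}$. Then
\[
a(t)=\max_i\ \max_{x,y\in\D_t^i}\ \min\{d_H(X,Y):X,Y\in\D_t,\ X_i=x,\ Y_i=y\}.
\]
\end{definition}

\subsection{The $K$-Norm Mechanism}

The difference of the tables of two adjacent databases belongs to
\[
S=\{v\in\Z^d:Lv=0,\ \|v\|_1\le2a\}.
\]
Every element of $S$ occurs once some conforming table has all entries at least $a$. In that case $S$ is the sensitivity space. Let $K=\hull(S)$ and $s=\dim\Span(S)$. The optimal $K$-norm mechanism releases $\phi(X)+Z$, where $Z$ has density proportional to $\exp(-\epsilon\|z\|_K)$ on $\Span(S)$. \citet{cho} prove that it is $(\D_t,A_a,f_{\epsilon,0})$-DP. It is optimal in the sense that $K$ lies inside every norm ball containing $S$.

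\section{Semi Differential Privacy with One-Way Margins}\label{sec:semi}

Suppose that each record has $p$ features and that the invariant is the list of one-way margins. Feature $j$ has $q_j\ge2$ levels, and $q=\max_jq_j$.

Let $\rho_a(X,Y)$ be the least number of steps in a path from $X$ to $Y$ inside $\D_t$, where each step changes at most $a$ records. By the group privacy argument of \citet{dong}, every $(\D_t,A_a,f)$-DP mechanism satisfies
\begin{equation}\label{eq:group}
T(M(X),M(Y))\ge f^{\circ\rho_a(X,Y)}.
\end{equation}
The exponent cannot be lowered. Under Gaussian DP, the mechanism that adds Gaussian noise to $\rho_a(X,\cdot)$ attains equality. The strength of a Semi-DP guarantee is therefore determined by $\rho_a$. Without the invariant, this distance would be $\lceil d_H/a\rceil$.

\begin{theorem}[Radius and path length]\label{thm:path}
Let the invariant be the one-way margins. For $a\ge2$, put
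\[
\kappa=\min\Big\{p,\ 1+\frac{\log q}{\log a}\Big\}.
\]
\begin{enumerate}
\item If $\D_t$ has more than one element, then $a(t)=2$.
\item There is a universal constant $C$ such that $\rho_a(X,Y)\le C\kappa\lceil d_H(X,Y)/a\rceil$ for all $t$ and all $X,Y\in\D_t$.
\item For every $p$, $q$ and $a$, when all features have $q$ levels, there are $t$ and distinct $X,Y\in\D_t$ with $\rho_a(X,Y)\ge\frac1{16}\kappa\lceil d_H(X,Y)/a\rceil$.
\end{enumerate}
\end{theorem}

The first part is elementary, and the work lies in the second. Correcting the features one at a time costs a factor $p$. To avoid this, we construct one short list of small sets of records that serves all features simultaneously.

\begin{corollary}\label{cor:privacy}
Under one-way margins, every $(\D,A_1,f)$-DP mechanism is $(\D_t,A_{a(t)},f^{\circ2})$-DP. Conversely, every $(\D_t,A_{a(t)},f)$-DP mechanism satisfies $T(M(X),M(Y))\ge f^{\circ r}$ for all $X,Y\in\D_t$, with
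\[
r=O\big(\min\{p,\log q\}\,d_H(X,Y)\big).
\]
This order of $r$ is best possible.
\end{corollary}

The corollary follows from Theorem~\ref{thm:path}, group privacy and \eqref{eq:group}. Its first statement improves the guarantee $f^{\circ(p+1)}$ of \citet{cho}.

\begin{remark}
Their proof of $a(t)\le p+1$ also covers a variant of Definition~\ref{def:at} in which $X$ is prescribed, and for that variant $p+1$ is tight. With binary features and $X=(0,e_1,\dots,e_p)$, turning the first record into $(1,\dots,1)$ changes every record. Corollary~\ref{cor:privacy} shows that radius $2$ still protects such pairs, and all others, within a factor $O(\log q)$ of ordinary group privacy.
\end{remark}

\section{Mechanism Design}\label{sec:design}

\subsection{Minimax Risk}

We return to a general matrix $L$ and consider pure Semi-DP.

\begin{definition}[Minimax risk]
Let
\[
R^*(t)=\inf_M\max_{X\in\D_t}\frac1d\,\E\|M(X)-\phi(X)\|_2^2,
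\qquad R^*=\sup_tR^*(t),
\]
where $M$ ranges over all $(\D_t,A_a,f_{\epsilon,0})$-DP mechanisms with values in $\R^d$. Let $R_K=\E\|Z\|_2^2/d$ be the risk of the optimal $K$-norm mechanism.
\end{definition}

The competing mechanisms may depend on $t$, and they need not be additive or unbiased. Appending fixed records embeds one set $\D_t$ in another. Hence $R^*(t)\to R^*$ when all entries of some conforming table tend to infinity, and $R^*$ is the minimax risk for large counts.

Throughout, we write
\[
\theta=\frac{\epsilon}{2a},\qquad
\sigma^2(\theta)=\frac1{2\sinh^2(\theta/2)}=2\sum_{j\ge1}je^{-j\theta}.
\]
The function $\sigma^2$ is convex and decreasing. It is the variance of the noise $G_i$ in Algorithm~\ref{alg:geo}, which combines the geometric noise of \citet{ghosh} with the projection used by \citet{gao} and \citet{cho}.

\begin{algorithm}[ht]
\caption{\texttt{Projected Geometric Mechanism}}\label{alg:geo}
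\begin{algorithmic}[1]
\STATE \textbf{Input:} Table $\phi(X)$, matrix $L$, radius $a$, privacy parameter $\epsilon$
\STATE Draw independent integers $G_1,\dots,G_d$ with $\PP(G_i=z)\propto e^{-\theta|z|}$
\STATE Let $P$ be the orthogonal projection onto $\ker L$
\STATE \textbf{Output:} $\phi(X)+PG$
\end{algorithmic}
\end{algorithm}

Call $L$ \emph{transitive} if the permutations of the cells that preserve $\ker L$ act transitively. Any family of marginal tables is transitive, because the levels of each feature can be relabeled.

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg:geo} is $(\D_t,A_a,f_{\epsilon,0})$-DP, and its risk is $\sigma^2(\theta)\dim(\ker L)/d$. If $L$ is transitive, then $R_K\le2(s/d)^2/\theta^2$.
\end{proposition}

\subsection{Optimality among All Mechanisms}

The lower bound needs sparse changes that preserve the invariant and are well distributed over the cells. The condition below is a fractional form of the small-codegree condition for hypergraphs \citep{spencer}.

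\begin{definition}[Spread vector]
A random vector $V\in\{0,\pm1\}^d$ is \emph{$(k,\eta)$-spread} if it has exactly $k$ nonzero entries and, for all $i\ne j$,
\[
\PP(V_i\ne0)=k/d,\qquad \PP(V_j\ne0\mid V_i\ne0)\le\eta.
\]
\end{definition}

\begin{theorem}[Minimax risk and the optimal $K$-norm mechanism]\label{thm:main}
Fix $k\ge2$, and consider a sequence of problems $(d,L,a,\epsilon)$ such that
\begin{enumerate}
\item[(A1)] $\ker L$ supports a $(k,\eta)$-spread vector, with $\eta\to0$;
\item[(A2)] $k$ divides $2a$ throughout, or $a\to\infty$;
\item[(A3)] $\epsilon/a$ is bounded and $\epsilon/d\to0$.
\end{enumerate}
Then
\begin{equation}\label{eq:minimax}
R^*=\frac{1+o(1)}{2\sinh^2(\epsilon/4a)},
\end{equation}
and Algorithm~\ref{alg:geo} attains this risk. If $L$ is also transitive, then
\begin{equation}\label{eq:ratio}
R_K=(1+o(1))\frac{8a^2}{\epsilon^2},\qquad
\frac{R_K}{R^*}=(1+o(1))\left(\frac{\sinh(\epsilon/4a)}{\epsilon/4a}\right)^2.
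\end{equation}
In particular, $R_K/R^*\to1$ if and only if $\epsilon/a\to0$.
\end{theorem}

Without an invariant, one can bound the error in a cell by conditioning on all other cells. Here that fails, since the other cells and the invariant determine the remaining one. We condition instead on a sparse random set of cells. This makes the errors on the support of $V$ nearly independent while keeping the privacy constraint, so the $k$ cells have to share one budget.

That argument handles a bounded radius. For a growing radius, we first strengthen it to an exponential bound on the probability of a small error. We then show that noise which is private at radius $a$ is dominated, up to a factor $e^\epsilon$, by noise which is private for single steps $V$ with a proportionally smaller parameter. The exponential bound absorbs this factor when $\epsilon=o(d)$.

\section{Application to Contingency Table Analysis}\label{sec:tables}

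Consider a $q_1\times\dots\times q_p$ table, so that $d=\prod_jq_j$.

\begin{corollary}\label{cor:tables}
Assume (A3). Then \eqref{eq:minimax} and \eqref{eq:ratio} hold in each of the following cases.
\begin{enumerate}
\item The invariant is the one-way margins, $a\ge2$, and $q/d\to0$. The number of features and the radius may vary arbitrarily.
\item The number $p$ is fixed, $\min_jq_j\to\infty$, and the invariant is a family of marginal tables. Some fixed nonempty set $J$ of features is contained in none of these tables, and either $2^{|J|-1}$ divides $a$ or $a\to\infty$.
\end{enumerate}
\end{corollary}

In the first case, the condition $q/d\to0$ is also necessary for \eqref{eq:minimax}. Indeed, $L$ has rank at least $q$, so Proposition~\ref{prop:upper} gives $R^*\le(1-q/d)\sigma^2(\theta)$.

\begin{example}[Radius $p+1$]
Fix $\epsilon$, publish the one-way margins, and let $p\to\infty$ with $a=p+1$. Since $q/d\le2^{1-p}$, we have $R_K/R^*\to1$, whatever the numbers of levels. The optimal $K$-norm mechanism is asymptotically optimal among all mechanisms.
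\end{example}

\begin{example}[Radius $a(t)=2$]
For an $r\times c$ table and $a=2$, the nonzero elements of $S$ are the alternating rectangles, so $K$ is the ball used in the experiments of \citet{cho}. They associate this set with radius $3$, but for $r,c\ge3$ that radius also admits alternating cycles on six cells. As $r,c\to\infty$, the ratio $R_K/R^*$ tends to approximately $1.005$, $1.09$, $1.38$ and $3.29$ for $\epsilon=1,4,8$ and $16$. The limit grows exponentially in $\epsilon$, and Algorithm~\ref{alg:geo} recovers the whole difference.
\end{example}

A cruder comparison holds without any asymptotics in the table size.

\begin{proposition}\label{prop:finite}
For the one-way margins of any table with $p\ge2$, any $a\ge2$ and any $0<\epsilon\le1$, we have $R_K\le40R^*$.
\end{proposition}

\section{Conclusion and Discussion}\label{sec:discussion}

For large tables, the optimal $K$-norm mechanism is minimax to first order exactly when the budget per changed record, $\epsilon/a$, tends to zero. Otherwise projected geometric noise is better, by the factor in \eqref{eq:ratio}. Under one-way margins the semi-adjacent parameter is $2$, and a guarantee at that radius protects every conforming pair at the rate in Corollary~\ref{cor:privacy}.

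The main limitation of Theorem~\ref{thm:main} is that it concerns large counts. For sparse tables, $R^*(t)$ can be much smaller than $R^*$. The theorem is stated for the table of counts under pure Semi-DP, and it does not cover general queries. Its proof uses compactness and gives no rate of convergence. The constant in Theorem~\ref{thm:path} is large, so the bound $3p\lceil d_H/a\rceil$ from its proof is preferable when there are few features.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:path}}

A \emph{gate} is a set of at most $a$ positions in $[m]$. Call a list of gates \emph{universal} if, whenever $u,w\in[q]^m$ have the same letter counts, one can turn $u$ into $w$ by rearranging the letters in the first gate, then in the second, and so on. The rearrangements may depend on $u$ and $w$, but the list may not. Let $g(m)$ be the least length of a universal list.

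\begin{lemma}\label{lem:gates}
Let $\lambda=1+\log q/\log a$. Then $g(m)\le C\lambda\lceil m/a\rceil$ for a universal constant $C$.
\end{lemma}

We use two known results.
\begin{itemize}
\item Every permutation of $\{0,1\}^h$ is a product of $2h-1$ permutations that change only coordinate $1,2,\dots,h,\dots,2,1$, respectively \citep{benes}.
\item For all $N\ge2$ and $b\ge3$, there is a $b$-regular bipartite multigraph with $N$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{b-1}$ \citep{marcus}.
\end{itemize}
We also use the fact that every permutation is a product of two involutions.

\begin{proof}
\emph{Reduction to powers of two.} Rounding $a$ down to a power of two changes the bound by a constant factor, so assume that $a$ is one. One gate suffices for $m\le a$. For $m>a$, let $m'$ be the power of two with $m'\le m<2m'$. Split $[m]$ into four parts of size at most $m'/2$, and enlarge each union of two parts to a set of size $m'$. Any involution is a product of six permutations, one supported on each of these sets. Hence $g(m)\le12g(m')$. It remains to prove
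\begin{equation}\label{eq:gates}
g(m)\le600\lambda m/a\qquad\text{for powers of two }m\ge a.
\end{equation}

\emph{Base case.} In the Bene\v s factorization, a product of $\log_2a$ consecutive factors acts within $m/a$ fixed subcubes of size $a$. Thus $g(m)\le3(m/a)\log m/\log a$. Let $b$ be the least power of two with $b\ge2^{29}qa$. Then $\log b/\log a\le31\lambda$, so $g(m)\le93\lambda m/a$ for $a\le m\le b$. From now on let $m>b$, $N=m/b$ and $\delta=2^{-13}$.

\emph{Making the words nearly equal.} Identify the $m$ positions with the edges of the multigraph above, and let $B$ be its biadjacency matrix. The edges at a vertex form a \emph{star}. Let $\pi_i(c)$ be the frequency of letter $c$ in the word $u$ on the left star $i$, and let $\pi(c)$ be its overall frequency.

Shuffle the left stars uniformly and independently, and let $n_j(c)$ be the resulting count of $c$ on the right star $j$. This is a sum of independent hypergeometric variables. Its mean is $\sum_iB_{ij}\pi_i(c)$, and its variance is at most its mean. The singular value bound gives
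\[
\sum_j\E\big(n_j(c)-b\pi(c)\big)^2
\le m\pi(c)+4b\sum_i\big(\pi_i(c)-\pi(c)\big)^2\le5m\pi(c).
\]
Sum over $c$ and apply the Cauchy--Schwarz inequality. Some outcome $u'$ of the shuffle satisfies
\[
\sum_{j,c}|n_j(c)-b\pi(c)|\le\sqrt{5mNq}=m\sqrt{5q/b}\le\delta m.
\]
Obtain $w'$ from $w$ in the same way. On each right star, $u'$ can be rearranged so that its number of disagreements with $w'$ is half the $\ell_1$ distance between their letter counts. This gives a word $u''$ that differs from $w'$ in at most $\delta m$ positions. The three passages $u\to u'$, $u'\to u''$ and $w'\to w$ use fixed lists of total length $3Ng(b)\le279\lambda m/a$.

\emph{Correcting the remaining positions.} Fix disjoint sets $W_1,W_2,W_3\subset[m]$ of size $m/16$. For each $l$, give every position outside $W_l$ three independent uniform neighbors in $W_l$. The probability that Hall's condition fails for some set of at most $\delta m$ positions is at most
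\[
\sum_{1\le r\le\delta m}\binom mr\binom{m/16}{r}\Big(\frac{16r}{m}\Big)^{3r}
\le\sum_{r\ge1}(256e^2\delta)^r<1.
\]
So we can fix a graph with at most $3m$ edges in which every set of at most $\delta m$ positions outside $W_l$ can be matched into $W_l$.

Any permutation of such a set can now be carried out as follows. Swap letters along the matching, rearrange them inside $W_l$, and swap back. The original contents of $W_l$ are restored. Grouping the edges of the graph $a/2$ at a time, the swaps in each direction use a fixed list of at most $6m/a$ gates. The total is at most $12m/a+g(m/16)$.

The words $u''$ and $w'$ differ by a permutation of at most $\delta m$ positions. Write it as a product of two involutions of these positions. Each transposition avoids one of $W_1,W_2,W_3$, so each involution is a product of three permutations, the $l$-th of which avoids $W_l$. Therefore
\[
g(m)\le279\lambda m/a+6\big(12m/a+g(m/16)\big).
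\]
Since $m/16\ge a$ and $279+72+6\cdot600/16\le600$, induction proves \eqref{eq:gates}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
\emph{Part 1.} Let $x,y\in\D_t^i$ be distinct, and let $J=\{j:x_j\ne y_j\}$. For $j\in J$, both $x_j$ and $y_j$ have positive marginal counts, so $n\ge2$. The values of each feature can be permuted among the records without changing $t$. Hence there is $X\in\D_t$ with $X_i=x$ in which one other record has the value $y_j$ for every $j\in J$. Exchanging the features in $J$ between these two records gives $Y\in\D_t$ with $Y_i=y$ and $d_H(X,Y)=2$. Distance $1$ is impossible, because changing a single record changes a margin.

\emph{Part 2.} Let $m=d_H(X,Y)$. On the $m$ records where $X$ and $Y$ differ, each feature gives two words with the same letter counts. Apply one universal list to all features simultaneously. Each gate changes at most $a$ records and preserves the margins, so $\rho_a(X,Y)\le g(m)$. Alternatively, each feature can be corrected by fewer than $m$ transpositions, and any $\lfloor a/2\rfloor\ge a/3$ consecutive transpositions form one step. This gives $\rho_a(X,Y)\le3p\lceil m/a\rceil$. Combine the two bounds using Lemma~\ref{lem:gates}.

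\emph{Part 3.} We always have $\rho_a\ge\lceil d_H/a\rceil$. This suffices if $q\le\max\{a,8\}$, since then $\kappa\le4$. Otherwise take $n=q$ and let all margins equal one. Then $|\D_t|=(q!)^p\ge q^{pq/2}$. At most $\binom qa(a!)^p\le q^aa^{ap}$ conforming databases lie within one step of a given one, including itself. So for any $X$ there is $Y$ with
\[
\rho_a(X,Y)\ge\frac{pq\log q}{2a(\log q+p\log a)}
\ge\frac q{4a}\min\Big\{p,\frac{\log q}{\log a}\Big\}\ge\frac{q\kappa}{8a}.
\]
Finally, $\lceil d_H(X,Y)/a\rceil\le2q/a$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

\begin{proof}
A shift by $v\in S$ changes the mass function of $G$ by a factor of at most $e^{\theta\|v\|_1}\le e^\epsilon$. Also $\phi(X)+PG=P(\phi(X)+G)+(I-P)\phi(X)$, and the last term is constant on $\D_t$. Privacy follows by post-processing. The risk is $\sigma^2(\theta)\operatorname{tr}(P)/d$.

For the $K$-norm noise we may assume $s\ge1$. The variable $\|Z\|_K$ has a Gamma law with mean $s/\epsilon$, and $\|Z\|_1\le2a\|Z\|_K$. By transitivity all coordinates have the same law, so $\E|Z_i|\le s/(d\theta)$.

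The variable $Z_i$ is symmetric and log-concave, being a linear image of such a vector. Hence $\bar F(x)=\PP(|Z_i|>x)$ is log-concave on $[0,\infty)$ with $\bar F(0)=1$, which implies $\bar F(x+y)\le\bar F(x)\bar F(y)$. Thus
\[
\E Z_i^2=2\int_0^\infty\!\!\int_0^\infty\bar F(x+y)\,dx\,dy\le2(\E|Z_i|)^2\le\frac{2s^2}{d^2\theta^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If $Z$ has law $\mu$, let $\mu_v$ be the law of $Z+v$. We call $\mu$, or $Z$, \emph{$\epsilon$-stable} under a set $U$ if $\mu_v\le e^\epsilon\mu$ for all $v\in U\cup(-U)$.

The first lemma reduces arbitrary mechanisms to additive noise. It is the usual averaging argument; compare \citet{bhaskara}.

\begin{lemma}\label{lem:average}
There is a law $\mu$ on $\R^d$ that is $\epsilon$-stable under $S$ and has $\int\|z\|_2^2\,d\mu\le dR^*$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:upper}, $R^*$ is finite. Fix an integer $N$, and for each $t$ choose a private mechanism $M_t$ with risk at most $R^*+1/N$. For a table $x$, let $Q^x$ be the law of $M_{Lx}(X)-x$, where $X$ is a uniformly random ordering of the records of $x$.

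Suppose that $x$ and $x+v$ are tables, with $v\in S$. Their orderings can be coupled at Hamming distance $\|v\|_1/2\le a$, so $(Q^x)_{-v}\le e^\epsilon Q^{x+v}$. Let $\mu^N$ be the average of $Q^x$ over $x\in\{1,\dots,N\}^d$. The point $x+v$ leaves this box for at most a fraction $2a/N$ of the $x$. Hence, for continuous $\psi:\R^d\to[0,1]$,
\[
\int\psi(z-v)\,d\mu^N\le e^\epsilon\int\psi(z)\,d\mu^N+\frac{2a}N.
\]
The second moment of $\mu^N$ is at most $d(R^*+1/N)$, so the sequence is tight. Any subsequential weak limit has the stated properties.
\end{proof}

The next proof uses the sign-change method of \citet{karlin}.

\begin{lemma}\label{lem:scalar}
If a law $\mu$ on $\R$ satisfies $\mu_1\le e^\alpha\mu$ and $\mu_{-1}\le e^\beta\mu$, then $\alpha,\beta>0$ and
\[
\int z^2\,d\mu\ge\tfrac12\big(\sigma^2(\alpha)+\sigma^2(\beta)\big).
\]
\end{lemma}

\begin{proof}
No probability law on $\R$ is invariant under a unit shift, so $\alpha,\beta>0$. Condition on the fractional part. It suffices to bound the variance of a mass function $P$ on $\Z$ with finite second moment such that
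\[
P(x+1)\ge e^{-\alpha}P(x),\qquad P(x-1)\ge e^{-\beta}P(x)\qquad(x\in\Z).
\]
Let $Q$ be the law of $G^+-G^-+W$, where the three variables are independent. Here $G^+$ and $G^-$ are geometric on $\{0,1,\dots\}$ with ratios $e^{-\alpha}$ and $e^{-\beta}$. The variable $W$ takes values in two consecutive integers $j,j+1$ and is chosen so that $P$ and $Q$ have the same mean.

We have $Q(x+1)=e^{-\alpha}Q(x)$ for $x\ge j+1$, and $Q(x-1)=e^{-\beta}Q(x)$ for $x\le j$. So $P/Q$ is nonincreasing up to $j$ and nondecreasing from $j+1$. Unless $P=Q$, the set $\{P<Q\}$ is therefore a nonempty interval. It is bounded, since a single sign change of $P-Q$ would contradict the equality of the means.

Choose a monic quadratic $\psi$ that is negative on this interval and positive on the other integers. Then $\sum_x\psi(x)(P(x)-Q(x))\ge0$. The masses and means agree, so
\[
\Var(P)\ge\Var(Q)\ge\Var(G^+)+\Var(G^-)=\tfrac12\big(\sigma^2(\alpha)+\sigma^2(\beta)\big).\qedhere
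\]
\end{proof}

Let $\overline\R=\R\cup\{\infty\}$ be the one-point compactification, with a compatible metric. For each $N$, fix a finite Borel partition of $\overline\R$ into sets of diameter at most $1/N$, and let $[z]_N$ be the part containing $z$. The \emph{total correlation} of a random vector is the Kullback--Leibler divergence of its law from the product of its marginals.

\begin{lemma}\label{lem:product}
Let $k\ge1$, $\epsilon_1>0$ and $0<b_1<\sigma^2(\epsilon_1/k)$. There is an integer $N$ with the following property. If $Z\in\R^k$ is $\epsilon_1$-stable under some $v\in\{\pm1\}^k$, and $([Z_1]_N,\dots,[Z_k]_N)$ has total correlation at most $1/N$, then
\[
\frac1k\sum_{i=1}^k\E\min\{Z_i^2,N\}\ge b_1.
\]
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for each $N$. Along a subsequence, $v$ is fixed and the laws converge weakly to a law $\mu$ on $\overline\R^k$.

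By Pinsker's inequality and uniform continuity, the integral of any continuous function against the $N$-th law differs by $o(1)$ from its integral against the product of the marginals. So $\mu=\mu^1\otimes\dots\otimes\mu^k$. Translations extend to homeomorphisms of $\overline\R^k$, so $\mu$ is $\epsilon_1$-stable under $v$. For each $B$, the function $\min\{z^2,B\}$ is continuous on $\overline\R$. Passing to the limit and then letting $B\to\infty$ shows that $\mu$ is carried by $\R^k$ and that $\frac1k\sum_i\int z^2d\mu^i\le b_1$.

Let $e^{\alpha_i}$ and $e^{\beta_i}$ be the essential suprema of the densities of $\mu^i_{v_i}$ and $\mu^i_{-v_i}$ with respect to $\mu^i$. Essential suprema multiply under products, so $\sum_i\alpha_i\le\epsilon_1$ and $\sum_i\beta_i\le\epsilon_1$. Lemma~\ref{lem:scalar} and the convexity and monotonicity of $\sigma^2$ give
\[
b_1\ge\frac1{2k}\sum_i\big(\sigma^2(\alpha_i)+\sigma^2(\beta_i)\big)\ge\sigma^2(\epsilon_1/k),
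\]
which is a contradiction.
\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:key}
Let $k\ge2$, $\epsilon_0>0$ and $0<b<\sigma^2(\epsilon_0/k)$. There are $\eta,c>0$, depending only on these numbers, with the following property. If $Z\in\R^d$ is $\epsilon_0$-stable under the values of a $(k,\eta)$-spread vector $V$, then
\[
\PP(\|Z\|_2^2\le bd)\le e^{-cd}.
\]
\end{lemma}

\begin{proof}
Choose $\epsilon_1>\epsilon_0$ and $b<b_2<b_1<\sigma^2(\epsilon_1/k)$. Take $N$ from Lemma~\ref{lem:product}, and put $F(z)=\sum_i\min\{z_i^2,N\}$. We first show that, for small enough $\eta$,
\begin{equation}\label{eq:mean}
\E F(Z)\ge b_2d\quad\text{whenever $Z$ is $\epsilon_1$-stable under the values of $V$.}
\end{equation}

\emph{Choosing the cells to condition on.} Let $Y_i=[Z_i]_N$, and let $H_0$ be the logarithm of the number of parts of the partition. We write $H$ for entropy and $I$ for mutual information. The vector $V$ and all random index sets are independent of $Z$. Information quantities are computed with these sets held fixed.

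Let $R_u$ contain each cell independently with probability $u$. The function
\[
h(u)=\frac1d\sum_i\E\,H(Y_i\mid Y_{R_u})
\]
is nonincreasing, with values in $[0,H_0]$. Fix an integer $J$ and put $\xi=J^{-2}$. Some $u\in\{0,\xi,\dots,(J-1)\xi\}$ satisfies $h(u)-h(u+\xi)\le H_0/J$. Let $R$ and $R'$ be distributed as $R_u$ and $R_\xi$, independently of each other and of $V$. Their union has density at most $u+\xi$, so
\begin{equation}\label{eq:pin}
\frac1d\sum_i\E\,I(Y_i;Y_{R'}\mid Y_R)\le\frac{H_0}J.
\end{equation}

\emph{Near independence on the support of $V$.} Fix $i$. Let $\Gamma$ be independent of $R,R'$ and have the law of $\supp V\setminus\{i\}$ given $V_i\ne0$. Put
\[
W=\xi^{1-k}\,\PP(\Gamma\subset R'\mid R').
\]
Then $\E W=1$. An independent copy $\Gamma'$ meets $\Gamma$ with probability at most $k\eta$, so
\[
\E W^2=\E\,\xi^{-|\Gamma\cap\Gamma'|}\le1+k\eta\,\xi^{1-k}.
\]
If $\Gamma\subset R'$, then $I(Y_i;Y_\Gamma\mid Y_R)\le I(Y_i;Y_{R'}\mid Y_R)\le H_0$. Therefore
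\begin{align*}
\E\,I(Y_i;Y_\Gamma\mid Y_R)
&=\E\big[\xi^{1-k}\mathbf 1_{\{\Gamma\subset R'\}}I(Y_i;Y_\Gamma\mid Y_R)\big]\\
&\le\E\big[W\,I(Y_i;Y_{R'}\mid Y_R)\big]\\
&\le\E\,I(Y_i;Y_{R'}\mid Y_R)+H_0\sqrt{k\eta\,\xi^{1-k}}.
\end{align*}
Let $\Delta$ be the total correlation of the conditional law of $Y_{\supp V}$ given $(V,R,Y_R)$. By the chain rule,
\[
\E\Delta\le\E\sum_{i\in\supp V}I(Y_i;Y_{\supp V\setminus\{i\}}\mid Y_R).
\]
Since $\PP(V_i\ne0)=k/d$, the last two displays and \eqref{eq:pin} give
\[
\E\Delta\le kH_0\Big(\frac1J+\sqrt{k\eta J^{2k-2}}\Big).
\]
Also, $R$ meets $\supp V$ with probability at most $ku\le k/J$. Choose $J$ large and then $\eta$ small. By Markov's inequality, with probability at least $b_2/b_1$ we have both $R\cap\supp V=\emptyset$ and $\Delta\le1/N$. These choices do not depend on $d$ or on the law of $Z$.

On this event, a shift by $V$ does not change $Y_R$. The conditional law of $Z_{\supp V}$ is therefore $\epsilon_1$-stable under the restriction of $V$, and Lemma~\ref{lem:product} applies to it. Taking expectations,
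\[
\frac1d\,\E F(Z)=\E\,\frac1k\sum_{i\in\supp V}\min\{Z_i^2,N\}\ge\frac{b_2}{b_1}\,b_1.
\]
This proves \eqref{eq:mean}.

\emph{The exponential bound.} Now let $Z$ have an $\epsilon_0$-stable law $\mu$. Put $\gamma=(\epsilon_1-\epsilon_0)/(kN)$. For $0\le\tau\le\gamma$, let $\mu^\tau$ be the probability law proportional to $e^{-\tau F}\mu$. A shift by a value of $\pm V$ changes $F$ by at most $kN$, so $\mu^\tau$ is $\epsilon_1$-stable. By \eqref{eq:mean},
\[
\log\E e^{-\gamma F(Z)}=-\int_0^\gamma\Big(\int F\,d\mu^\tau\Big)d\tau\le-\gamma b_2d.
\]
Since $F(z)\le\|z\|_2^2$, Markov's inequality proves the lemma with $c=\gamma(b_2-b)$.
\end{proof}

The last lemma passes from a large radius to single steps. It is the standard Lipschitz envelope construction, applied to a measure.

\begin{lemma}\label{lem:envelope}
Let $U\subset\R^d$ be finite and symmetric, and let $m\ge1$ be an integer. Suppose that $\mu$ is $\epsilon$-stable under all sums of at most $m$ elements of $U$. Then $\mu\le e^\epsilon\nu$ for some law $\nu$ that is $(\epsilon/m)$-stable under $U$.
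\end{lemma}

\begin{proof}
For $y$ in the countable group generated by $U$, let $|y|$ be the least number of elements of $U$ that sum to $y$. Then $\mu_y\le e^{\epsilon\lceil|y|/m\rceil}\mu$. Define the measure
\[
\tilde\mu=\sup_ye^{-\epsilon|y|/m}\mu_y
\]
by taking the supremum of the densities with respect to $\mu$. It satisfies $\mu\le\tilde\mu\le e^\epsilon\mu$. For $v\in U$, the inequality $|y+v|\le|y|+1$ gives $\tilde\mu_v\le e^{\epsilon/m}\tilde\mu$. Let $\nu$ be $\tilde\mu$ divided by its total mass, which is at most $e^\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition~\ref{prop:upper} gives $R^*\le\sigma^2(\theta)$ and, for transitive $L$, $R_K\le2/\theta^2$. It remains to prove matching lower bounds.

Let $U$ be the set of values of $\pm V$, and put $m=\lfloor2a/k\rfloor$. By (A2), $\epsilon/m=(1+o(1))k\theta$. Every sum of at most $m$ elements of $U$ belongs to $S$. The spread condition forces $\eta\ge(k-1)/(d-1)$, so $d\to\infty$.

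\emph{The minimax risk.} Take $\mu$ from Lemma~\ref{lem:average} and $\nu$ from Lemma~\ref{lem:envelope}. By (A3), it suffices to consider subsequences on which $\theta$ converges. If the limit is positive, call it $h$ and set $w=1$. If the limit is zero, fix any $h>0$ and set $w=\lceil h/\theta\rceil$. In both cases $w$ is an integer and $w\theta\to h$.

If $Z$ has law $\nu$, then $Z/w$ is $(w\epsilon/m)$-stable under $U$, and $w\epsilon/m\to kh$. Given $0<b<\sigma^2(h)$, choose $\epsilon_0>kh$ with $b<\sigma^2(\epsilon_0/k)$. Far enough along the sequence, Lemma~\ref{lem:key} gives
\[
\mu\big(\|z\|_2^2\le bw^2d\big)\le e^\epsilon\,\nu\big(\|z\|_2^2\le bw^2d\big)\le e^{\epsilon-cd}.
\]
The right side tends to zero by (A3). Hence $R^*\ge(1-o(1))bw^2$, and so
\[
\liminf\theta^2R^*\ge h^2\sigma^2(h).
\]
In the first case this proves \eqref{eq:minimax}. In the second, let $h\to0$ and use $h^2\sigma^2(h)\to2$, which is also the limit of $\theta^2\sigma^2(\theta)$.

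\emph{The $K$-norm risk.} Let $Z$ be the $K$-norm noise. For $v\in U$ we have $mv\in S$, so $\|v\|_K\le1/m$. By the triangle inequality, $Z/w$ is $(w\epsilon/m)$-stable under $U$ for every \emph{real} $w>0$. For any $h>0$, take $w=h/\theta$ and apply Lemma~\ref{lem:key} as above. This gives $\liminf\theta^2R_K\ge h^2\sigma^2(h)$. Letting $h\to0$ yields $\liminf\theta^2R_K\ge2$, which proves \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tables}}

\begin{proof}
Consider an array whose sides all have length at least $c\ge2$, and a vector $v$ on it with $k$ entries $\pm1$ and no other nonzero entries. Permute the levels of each side uniformly and independently. Each nonzero entry lands on a uniform cell. Given where it lands, any other nonzero entry lands on a specified cell with probability at most $1/(c-1)$. The resulting vector is thus $(k,(k-1)/(c-1))$-spread.

\emph{Case 1.} Order the features so that $q_1\ge q_2\ge\cdots$. Merge the odd-numbered features into one with $r$ levels, and the even-numbered features into one with $c$ levels. Then $r\ge c\ge r/q$, so $c\ge\sqrt{d/q}\to\infty$. Any $r\times c$ array with zero row and column sums lies in $\ker L$. For $2\le\ell\le c$, one such array is
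\[
v=\sum_{i=1}^\ell(e_{i,i}-e_{i,i+1}),
\]
where column $\ell+1$ is read as column $1$. It has $k=2\ell$ nonzero entries. Passing to subsequences, we may assume that $a$ is constant or that $a\to\infty$. Take $\ell=a$ in the first situation and $\ell=2$ in the second. Then (A1) and (A2) hold.

\emph{Case 2.} Let $v$ be the tensor product of $e_1-e_2$ over the features in $J$ and of $e_1$ over the other features. Each published table sums over some feature in $J$, so $v$ and all its relabelings lie in $\ker L$. Thus (A1) and (A2) hold with $k=2^{|J|}$.

In both cases $L$ is transitive, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}

\begin{proof}
Merge the features into an $r\times c$ array with $r,c\ge2$. Let $V=(e_i-e_{i'})\otimes(e_j-e_{j'})$, with $i\ne i'$ and $j\ne j'$ chosen uniformly. The matrix $\E VV^\top$ is $4/((r-1)(c-1))$ times an orthogonal projection, so its norm is at most $16/d$.

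Let $Z$ have the law in Lemma~\ref{lem:average}, and put $m=\lfloor a/2\rfloor\ge a/3$. For each value $v$ of $V$ we have $mv\in S$, so $\langle Z,v\rangle/(4m)$ is $\epsilon$-stable under a unit shift. Lemma~\ref{lem:scalar} gives $\E\langle Z,v\rangle^2\ge16m^2\sigma^2(\epsilon)$. Averaging over $V$ yields $R^*\ge m^2\sigma^2(\epsilon)$. For $\epsilon\le1$ we have $\epsilon^2\sigma^2(\epsilon)\ge\sigma^2(1)>1.8$, so $R^*\ge a^2/(5\epsilon^2)$. By Proposition~\ref{prop:upper}, $R_K\le8a^2/\epsilon^2\le40R^*$.
\end{proof}

\end{document}
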